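\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\fF}{\mathbb{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Psc}{P_{\mathsf{SC}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Universal Polar Decoding that Competes\\ with the Matched Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Successive decoding of polar codes over an unknown binary-input memoryless channel with a given finite output alphabet is considered. The information set is arbitrary, except that the last bit is frozen, and the frozen values are uniformly random and known to the decoder. For blocklength $N$ and target error probability $\epsilon$, we construct one decoder of quasi-linear complexity which meets the target on every channel $W$ that is not noiseless, whenever the decoder matched to $W$ has error probability at most $(\epsilon/N)^K$. The constant $K$ depends only on $W$, and no successive decoder can make it independent of $W$ in general. A version of complexity $O(N\log N)$ achieves the symmetric capacity of every channel when the information set is chosen for that channel. A second decoder, of polynomial complexity, does so uniformly in the channel.
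\end{abstract}

\section{Introduction}
Polar coding over a binary-input discrete memoryless channel (B-DMC) $W$ uses the channel law twice: the information set is chosen for $W$, and the successive cancellation (SC) decoder computes its likelihoods from $W$ \cite{Arikan}. Alsan \cite{Alsan13} asked whether one SC decoder can serve a whole class of channels if the information set is still allowed to depend on $W$. She showed that the decoder built for a channel $V$ achieves the generalized mutual information $I(W,V)$. It follows \cite[Theorem 2]{Alsan13} that on a class of symmetric channels which is one-sided in the sense of \cite{AbbeZheng}, the decoder built for the worst channel achieves the compound capacity. The rates of a fixed metric were studied further in \cite{AlsanTelatar,Alsan16}.

This theorem restricts the class, guarantees only the rate of its worst member, and needs an information set designed for the pair $(W,V)$. The first restriction already matters for two channels.

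\begin{example}\label{ex:flag}
Fix $0<p<1/2$. For $c\in\{0,1\}$ let $W_c$ map the input $x$ to $(r,\,x\oplus b\oplus cr)$, where $r$ is a fair bit and $b$ is an independent Bernoulli$(p)$ bit. Both channels are symmetric and have the synthetic Bhattacharyya parameters of the binary symmetric channel, so the same polar code suits them. Their average $\bar W$ has half their capacity. Since $I(W,V)$ is linear in $W$, every $V$ satisfies $\min_c I(W_c,V)\le I(\bar W,V)\le I(W_0)/2$.
\end{example}

In this paper we remove all three restrictions, for finite output alphabets, by letting the decoder update its metric from the bits it already knows. No pilots or check bits are added. We require only that the last bit be frozen, which is unavoidable, and we average over the frozen values as in \cite{Arikan}. Write $\Psc(W,\cA)$ for the block error probability of the matched SC decoder with information set $\cA$ and blocklength $N$. Theorem~\ref{thm:main} gives, for each target $\epsilon$, one decoder $\cD$ of complexity $O(N\log^{|\cY|}N)$, where $\cY$ is the output alphabet, such that
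\begin{equation}\label{eq:intro}
\Psc(W,\cA)\le(\epsilon/N)^{K(W)}\ \Longrightarrow\ P_{\cD}(W,\cA)\le\epsilon
\end{equation}
for every $W$ that is not noiseless, every $N$ and every such $\cA$. Thus ignorance of the channel costs a constant factor in $\log(1/\Psc)$, up to an additive $\log N$. Proposition~\ref{prop:converse} shows that for successive decoders a loss of this form is necessary.

A version of complexity $O(N\log N)$ achieves the symmetric capacity $I(W)$ of every B-DMC on $\cY$ with Ar{\i}kan's own code for that channel (Corollary~\ref{cor:capacity}). This gives the conclusion of \cite[Theorem 2]{Alsan13} for arbitrary classes on $\cY$, with $I(W)$ in place of $\min_W I(W)$. Theorem~\ref{thm:uniform} gives a slower decoder that has no target parameter and whose guarantee has no channel-dependent constant.

The closest earlier work that we know of is the following. Abbe \cite{Abbe} runs several SC decoders and selects among them by extra stored bits; for binary sources he uses the last bit to resolve the complement ambiguity. Yuan, Co\c{s}kun and Kramer \cite{YCK} estimate a fading coefficient from the likelihood of the frozen bits and evaluate the scheme by simulation, and Choi and Lee \cite{ChoiLee} reuse a decoded codeword as a pilot. The idea of learning the channel from the code constraints is therefore not new. Our contribution is a guarantee of the form \eqref{eq:intro}. Training symbols do not give it, since they change the code.

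Comparing a universal decoder with the informed one follows Feder and Lapidoth \cite{FederLapidoth}, and asking for a fraction of the informed exponent follows Feder and Merhav \cite{FederMerhav}. Their results on coding, like those for convolutional codes in \cite{LapidothZiv}, rest on random ensembles, while our generator matrix is fixed. The universal polar codes of \cite{HassaniUrbanke,SasogluWang} address the complementary problem: they modify the code and inform the decoder.

Section~\ref{sec:pre} fixes the notation and recalls the facts we use. Section~\ref{sec:res} constructs the decoders and proves the results. Section~\ref{sec:dis} discusses their consequences and limits.

\section{Preliminaries}\label{sec:pre}
Fix a finite alphabet $\cY$ with $L=|\cY|\ge2$. For a B-DMC $W$ on $\cY$ write $W(y|x)=q(y)(1+(-1)^x\Delta(y))$, so that $q$ is the output distribution under a uniform input. Symbols with $q(y)=0$ are ignored. Put
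\[
\ip{f}{g}=\sum_y q(y)f(y)g(y),\qquad \rho=\|\Delta\|^2 .
\]
Then $0<\rho<1$ exactly when $0<I(W)<1$. Let $D=\{y:|\Delta(y)|=1\}$, and let $\gamma\in(0,1]$ be the largest number with $|\Delta|\le1-\gamma$ off $D$. In the error analysis, $C$ and the constants in $O(\cdot)$ may depend on $W$ and $L$ but on nothing else. In complexity bounds, which count real operations, they depend only on $L$.

Let $N=2^n\ge2$. For a binary vector $x$ put
\[
x^-=(x_1\oplus x_2,x_3\oplus x_4,\dots),\qquad x^+=(x_2,x_4,\dots).
\]
Ar{\i}kan's transform is $u(x)=(u(x^-),u(x^+))$, with $u(x)=x$ in length one. The \emph{path} of an index $i$ is the $n$-digit binary expansion of $i-1$, with $0$ read as $-$ and $1$ as $+$. The $i$-th synthetic channel is obtained by applying the polar transforms along this path. Let $Z_i$ be its Bhattacharyya parameter, let $T_i=\ln(1/Z_i)$, and let $d_i=2^w$, where $w$ is the number of plus steps. We use the relations \cite{Arikan}, \cite[Eqs.~(5), (6)]{MHU}
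\begin{equation}\label{eq:Z}
Z(W^+)=Z(W)^2,\quad Z(W^-)\ge Z(W)\sqrt{2-Z(W)^2}.
\end{equation}
In particular $Z(W^-)\ge Z(W)$. We also use the following uniform form of the rate of polarization of \cite{ArikanTelatar}.

\begin{proposition}[{\cite[Sec.~IV]{MHU}}]\label{prop:pol}
For each $\beta<1/2$ there are $\alpha,c>0$ such that, for every B-DMC $W$ and every $N$, at least $N(I(W)-cN^{-\alpha})$ indices satisfy $Z_i\le2^{-N^\beta}$.
\end{proposition}

These facts are stated in \cite{MHU} for symmetric channels. They hold in general because adding a known fair bit to the input makes $W$ symmetric and changes neither $I(W)$ nor any $Z_i$.

The bits $U_i$ with $i\in\cA$ carry a uniform message. The others are uniform and known to the decoder, so $X$ is uniform on $\fF_2^N$. A decoder is \emph{successive} if its decision on $U_i$ is a function of $Y$ and of its values for $U^{i-1}=(U_1,\dots,U_{i-1})$. Such a decoder makes a block error exactly when, for some $i\in\cA$, its $i$-th rule errs on the true past. A channel with error probability $P_{\rm e}$ has $P_{\rm e}\le Z\le2\sqrt{P_{\rm e}}$, and hence
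\begin{equation}\label{eq:Psc}
\max_{i\in\cA}Z_i^2/4\le\Psc(W,\cA)\le\sum_{i\in\cA}Z_i .
\end{equation}

A \emph{metric} is a vector $\theta\in[-1,1]^{\cY}$. It defines the law
\[
P_\theta(x,y)=\prod_{l=1}^N q(y_l)\,\frac{1+(-1)^{x_l}\theta(y_l)}{2},
\]
and $P_\Delta$ is the true law. The \emph{$\theta$-rule} chooses the more likely value of $U_i$ given $(Y,U^{i-1})$ under $P_\theta$, with ties resolved to $0$. It does not depend on $q$, and it is the mismatched SC rule for any channel whose $\Delta$ equals $\theta$. Let $E_i(\theta)$ be the event that it errs. Our metrics are taken from the grid
\[
\Gamma=\bigl([-1,1]\cap N^{-1}\mathbb{Z}\bigr)^{\cY},\qquad|\Gamma|=(2N+1)^L .
\]

Complementing $x$ changes only $u_N$. Thus the rules of $\theta$ and $-\theta$ agree at all $i<N$. For the same reason, if $N\in\cA$, the error probabilities of any decoder on $W$ and on $W$ with its inputs exchanged sum to at least one. We therefore assume throughout that $N\notin\cA$.

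\section{Results}\label{sec:res}
We divide the indices into stages and attach a number $\Lambda$ to each stage. The first three lemmas show that a reliable index has a large $\Lambda$, that its rule tolerates an error of order $\Lambda^{-1/2}$ in the metric, and that the past determines the metric to this same accuracy.

\subsection{Stages}
For $1<i<N$, the path of $i$ starts with $m\ge0$ minus steps and $j\ge1$ plus steps, after which it either ends or takes a minus step. We call $(m,j)$ the \emph{stage} of $i$ and put
\begin{gather*}
M=2^m,\qquad J=2^j,\qquad\sigma=J\rho^M,\\
\Lambda=\frac NM\,\rho^M\min\{1,\sigma\}.
\end{gather*}
Cut the $N$ positions into \emph{blocks} of $M$ consecutive positions, and let $v_l$ be the parity of the inputs in block $l$. For a power of two $r$, cut the blocks into \emph{$r$-groups} of $r$ consecutive blocks. We have
\[
U^{N/M}=u(v)=\bigl(u(v^-),u(v^{+-}),u(v^{++-}),\dots,v_{N/M}\bigr).
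\]
The first $h$ pieces on the right, for $h\le n-m$, are equivalent to the sums $v_l\oplus v_{l'}$ within the $2^h$-groups. The stage $(m,j)$ is piece number $j+1$. Consequently:
\begin{itemize}
\item[(a)] the bits preceding the stage determine all sums $v_l\oplus v_{l'}$ within the $J$-groups;
\item[(b)] $U^i$ is a function of $v$, and if $m+j<n$ it is a function of the sums within the $2J$-groups.
\end{itemize}

\begin{lemma}\label{lem:stage}
Let $0<\rho<1$, $i<N$ and $T_i>1/(1-\rho)$. Then $i>1$ and $\Lambda\ge(1-\rho)T_i$. If $m+j=n$, then also $\sigma\ge1$.
\end{lemma}
\begin{IEEEproof}
Let $\xi$ be the product of $\Delta(Y)$ over a block. After $m$ minus steps the Bhattacharyya parameter is $\Expt\sqrt{1-\xi^2}\ge1-\rho^M$. Taking $M=N$ gives $T_1\le1/(1-\rho)$, so $i>1$. After $j$ further plus steps the parameter is at least $z=(1-\rho^M)^J$, and $-\ln z\le\sigma/(1-\rho)$. If $m+j=n$, this gives $\sigma\ge(1-\rho)T_i>1$ and $\Lambda=\sigma$.

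Otherwise put $x=1-z^2\le\min\{1,2\sigma\}$. By \eqref{eq:Z}, the next step leaves a parameter of at least $\sqrt{1-x^2}$, and each later step at most doubles $\ln(1/Z)$. Since $-\ln(1-x^2)\le-x\ln(1-x)$,
\[
T_i\le\frac{N}{2MJ}\,x\,(-\ln z)\le\frac{\Lambda}{1-\rho}.
\]
\end{IEEEproof}

\subsection{Tolerance to an inexact metric}
A block multiplies $M$ values of the metric, so an error along $\Delta$ matters more than an error orthogonal to it.

\begin{definition}
A metric $\theta$ is \emph{$\eta$-close} at scale $M$ if $\theta=\Delta$ on $D$, $|\theta|\le1-\gamma/2$ off $D$, and
\[
\|\theta-\Delta\|^2\le\eta^2\rho/M,\qquad|\ip{\theta-\Delta}{\Delta}|\le\eta\rho/M .
\]
\end{definition}

\begin{lemma}\label{lem:robust}
Let $\rho>0$ and $1<i<N$, and suppose that $m+j<n$ or $\sigma\ge1$. If $\theta$ is $\eta$-close at scale $M$ with $\eta\le1$, then
\[
P_\Delta(E_i(\theta))\le e^{C\Lambda\eta^2}Z_i^{1/4}.
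\]
\end{lemma}
\begin{IEEEproof}
Let $P,Q$ be the laws of $(Y,U^i)$ under $P_\Delta$ and $P_\theta$, in either order. We claim that
\begin{equation}\label{eq:chi}
1+\chi^2(Q\|P)\le e^{C\Lambda\eta^2}.
\end{equation}
Given this, the Cauchy--Schwarz inequality yields $Q(E)^2\le e^{C\Lambda\eta^2}P(E)$ for every event $E$. We apply it once in each direction, and use the optimality of the $\theta$-rule under $P_\theta$:
\begin{align*}
P_\Delta(E_i(\theta))^4&\le e^{2C\Lambda\eta^2}P_\theta(E_i(\theta))^2\\
&\le e^{2C\Lambda\eta^2}P_\theta(E_i(\Delta))^2\le e^{3C\Lambda\eta^2}Z_i .
\end{align*}

It remains to prove \eqref{eq:chi}. Let $\xi_l$ and $\xi'_l$ be the products over block $l$ of the metrics of $P$ and $Q$. Given $Y$, the $v_l$ are independent, and $(-1)^{v_l}$ has mean $\xi_l$ or $\xi_l'$ under the respective laws. Write $\theta=(1+\lambda)\Delta+h$ with $h\perp\Delta$ and $\|h\|^2=\mu\rho$. Then $|\lambda|\le\eta/M$, $\mu\le\eta^2/M$ and $(1+\lambda)^2+\mu\le1+4/M$. Hence $\Expt\xi_l^2\le e^4\rho^M$ in either order. For a set $S$ of $r\ge1$ blocks put $\xi_S=\prod_{l\in S}\xi_l$. Then
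\begin{align}
\frac{\Expt(\xi_S-\xi'_S)^2}{\rho^{Mr}}
&=\bigl((1+\lambda)^2+\mu\bigr)^{Mr}-(1+\lambda)^{2Mr}\nonumber\\
&\quad+\bigl((1+\lambda)^{Mr}-1\bigr)^2\nonumber\\
&\le\eta^2\bigl(re^{4r}+r^2e^{2r}\bigr)\le\eta^2e^{5r}.\label{eq:tensor}
\end{align}

Call a block \emph{sure} if all its outputs lie in $D$. This has probability $q(D)^M\le\rho^M$. In a sure block $\xi_l=\xi'_l$, and in any other block $1-\xi_l^2\ge1/\kappa$, where $\kappa=2/\gamma$. So, given $Y$, the $\chi^2$-divergence for $v_l$ is at most $\kappa(\xi_l-\xi'_l)^2$. If $\sigma\ge1$, then (b), data processing and \eqref{eq:tensor} give
\[
1+\chi^2(Q\|P)\le(1+\kappa e^5\rho^M\eta^2)^{N/M},
\]
which is \eqref{eq:chi}.

Now let $\sigma<1$, so that $m+j<n$. Consider one $2J$-group. Let $\chi^2_Y$ be the divergence, given $Y$, for the sums within this group. If the group contains a sure block, we bound $\chi^2_Y$ by $\prod_l(1+\kappa(\xi_l-\xi'_l)^2)-1$. By a union bound over the position of the sure block, this case contributes to $\Expt\chi^2_Y$ at most
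\[
2J\rho^M\bigl[(1+\kappa e^5\rho^M\eta^2)^{2J}-1\bigr]\le C\sigma^2\eta^2 .
\]
Suppose instead that no block of the group is sure. Knowing the sums means knowing $v$ in the group up to complement. With respect to the uniform law, the conditional density of this class is
\[
\mathcal L=\frac12\sum_{\pm}\prod_l\bigl(1\pm(-1)^{v_l}\xi_l\bigr)
=\sum_{|S|\text{ even}}\xi_S\prod_{l\in S}(-1)^{v_l}.
\]
The inequality of the means gives $\mathcal L\ge\prod_l\sqrt{1-\xi_l^2}$, so $1/\mathcal L\le\prod_l(1+\kappa\xi_l^2)$. By Parseval's identity,
\[
\chi^2_Y\le\prod_l(1+\kappa\xi_l^2)\sum_{|S|\ge2}(\xi_S-\xi'_S)^2 .
\]
Bound the factors with $l\in S$ by $1+\kappa$, and use the independence of the blocks and \eqref{eq:tensor}. The right side has expectation at most
\[
\eta^2(1+\kappa e^4\rho^M)^{2J}\sum_{r\ge2}\frac{\bigl(2(1+\kappa)e^5\sigma\bigr)^r}{r!}\le C\sigma^2\eta^2 .
\]
There are $N/(2MJ)$ independent groups, and $N\sigma^2/(MJ)=\Lambda$. Thus (b) and data processing give \eqref{eq:chi} again.
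\end{IEEEproof}

\subsection{Estimating the metric}
The decoder $\cD(\epsilon,s)$ has two parameters: the target $\epsilon\in(0,1)$ and a subsampling factor $s\in\{1,2,4,\dots\}$. Put $t=\ln(N/\epsilon)$. Let $k$ be the least power of two with $k\ge C_0t$, where $C_0\ge2$ depends only on $L$ and is fixed in Lemma~\ref{lem:est}. Let $\hat q$ be the type of $y$. The decoder works on the symbols that occur in $y$, with the inner product $\ip{f}{g}_*=\sum\hat qfg$.

On entering a stage that meets $\cA$, it computes a metric $\theta$ by the three steps below, and it uses the $\theta$-rule throughout that stage. Put $J'=\min\{J,N/(skM)\}$. The decoder declares failure if $1\in\cA$, if $J'<2$, if $M>n^2$, or if a step is undefined.

\emph{Step 1 (a statistic).} For $\phi\in\mathbb R^{\cY}$, let $g_l(\phi)$ be $(-1)^{v_l}$ times the product of $\phi$ over the outputs in block $l$. Use only the first $N/(sM)$ blocks. In each $J'$-group, multiply the average of $g_l(\phi)$ over the first half by its average over the second half. This product is known, by (a). Divide the groups into $k$ equal batches, average the products in each batch, and let $F(\phi)$ be a median of the $k$ averages. This is the median-of-means device of \cite{NY}.

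\emph{Step 2 (a least-squares problem).} Take a net of the unit sphere of $\|\cdot\|_*$ with covering radius $1/(4\sqrt M)$ and $O(M^{(L-1)/2})$ points, determined by $\hat q$ and $M$. (Project a grid on the surface of a cube.) Let $\omega_1$ maximize $F$ on the net, and extend it by a fixed rule to an orthonormal basis $(\omega_a)$. Put $\phi_1=\omega_1$ and $\phi_a=\omega_1+\omega_a/\sqrt M$ for $a\ge2$, and define
\[
\Phi(\theta)=\sum_a\bigl(\ip{\phi_a}{\theta}_*-|F(\phi_a)|^{1/(2M)}\bigr)^2 .
\]

\emph{Step 3 (the metric).} Let $\theta^\circ$ be the zero of $\Phi$. Let $\Lambda^\circ$ be $\Lambda$ with $\rho$ replaced by $\|\theta^\circ\|_*^2$, and put $\tau=(sk/\Lambda^\circ)^{1/4}$. Minimize $\Phi$ subject to $\theta(y)=\operatorname{sign}\theta^\circ(y)$ at all $y$ with $|\theta^\circ(y)|\ge1-\tau$. Round the minimizer to the nearest point of $\Gamma$.

\begin{lemma}\label{lem:est}
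There is $C_0=C_0(L)$ such that every $W$ with $0<\rho<1$ has a $\delta_0>0$ with the following property. Outside an event of probability at most $\epsilon/2$, at every stage with $M\le n^2$ and
\[
\delta:=\sqrt{sk/\Lambda}\le\delta_0,
\]
the procedure applied to the true past returns a $\theta\in\Gamma$ such that $\theta$ or $-\theta$ is $C\delta$-close at scale $M$.
\end{lemma}
\begin{IEEEproof}
We decrease $\delta_0$ as needed. Note first that $N/(skM)\ge\delta^{-2}$, so $J'\ge2$.

\emph{The exceptional event.} Fix a deterministic $\phi$. The $g_l(\phi)$ are i.i.d., with mean $\ip{\phi}{\Delta}^M$ and second moment $\|\phi\|^{2M}$. Put $\sigma'=J'\rho^M$. Since $\ip{\phi}{\Delta}^2\le\|\phi\|^2\rho$, the product formed in one group has mean $\ip{\phi}{\Delta}^{2M}$ and variance at most
\[
\|\phi\|^{4M}\Bigl(\frac{4\rho^M}{J'}+\frac4{J'^2}\Bigr)\le\frac{8\|\phi\|^{4M}\rho^{2M}}{\sigma'\min\{1,\sigma'\}}.
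\]
The number of groups is $G=N/(sMJ')$, and $G\sigma'\min\{1,\sigma'\}\ge\Lambda/s$. Indeed, there is equality if $J'=J$, and otherwise $\sigma'\ge\delta^{-2}\ge1$. A batch average therefore has variance at most $8\delta^2\|\phi\|^{4M}\rho^{2M}$. Apply Chebyshev's inequality to each batch and Hoeffding's inequality to the number of bad batches. We obtain
\begin{equation}\label{eq:mom}
|F(\phi)-\ip{\phi}{\Delta}^{2M}|\le6\delta\|\phi\|^{2M}\rho^M
\end{equation}
except with probability $e^{-k/8}$.

Over all stages and all possible types $\hat q$, the procedure can query at most $N^{C_1}$ vectors, with $C_1=C_1(L)$. Also $\|\hat q-q\|_\infty\le\sqrt{k/N}$ except with probability $2Le^{-2k}$. Choose $C_0$ so that $N^{C_1}e^{-k/8}+2Le^{-2k}\le\epsilon/2$ for all $N$ and $\epsilon$. From now on we assume all these estimates. We have
\begin{equation}\label{eq:qhat}
\frac1N\le\sqrt{\frac kN}\le\frac{\delta}{M}\sqrt{M\rho^M}=O(\delta/M),
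\end{equation}
since $M\rho^M\le1/(1-\rho)$. So $\hat q$ has the support of $q$, and $q/\hat q=1+O(\delta/M)$ on it. Put $\Delta_*=q\Delta/\hat q$ and $\rho_*=\|\Delta_*\|_*^2$. Then $\ip{\phi}{\Delta}=\ip{\phi}{\Delta_*}_*$, and \eqref{eq:mom} gives, for every queried $\phi$,
\begin{equation}\label{eq:mom2}
|F(\phi)-\ip{\phi}{\Delta_*}_*^{2M}|\le7\delta\|\phi\|_*^{2M}\rho_*^M .
\end{equation}

\emph{Step 2.} Let $\psi$ denote the angle between a net point and $\Delta_*$. Some net point has $\sin^2\psi\le1/(16M)$, and hence $\cos^{2M}\psi\ge15/16$. By \eqref{eq:mom2}, the angle of $\omega_1$ satisfies $\cos^{2M}\psi\ge15/16-14\delta\ge0.9$, which implies $\sin^2\psi\le1/(9M)$. Suppose that $\cos\psi>0$; otherwise the argument below applies with $-\Delta$ in place of $\Delta$. For every $a$,
\[
\frac{\ip{\phi_a}{\Delta_*}_*}{\sqrt{\rho_*}}\ge1-\frac1{9M}-\frac1{3M}\ge1-\frac1{2M}.
\]
Thus $\ip{\phi_a}{\Delta_*}_*^{2M}\ge\rho_*^M/4$, while $\|\phi_a\|_*^{2M}\le e$. So the error in \eqref{eq:mom2} is a relative error $O(\delta)$. Taking roots,
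\[
|F(\phi_a)|^{1/(2M)}=\ip{\phi_a}{\Delta}_*+O(\delta/M),
\]
that is, $\Phi(\Delta)=O(\delta^2/M^2)$.

Let $\theta$ be any vector with $\Phi(\theta)\le\Phi(\Delta)$, and put $h=\theta-\Delta$. Then $\ip{\phi_a}{h}_*=O(\delta/M)$ for all $a$. Hence $\ip{\omega_1}{h}_*=O(\delta/M)$, and $\ip{\omega_a}{h}_*=O(\delta/\sqrt M)$ for $a\ge2$. The coordinates of $\Delta_*$ with $a\ge2$ are $O(1/\sqrt M)$. Therefore
\begin{equation}\label{eq:h}
\|h\|=O(\delta/\sqrt M),\quad\ip{h}{\Delta}=\ip{h}{\Delta_*}_*=O(\delta/M).
\end{equation}

\emph{Step 3.} Applied to $\theta^\circ$, \eqref{eq:h} gives $\|\theta^\circ\|_*^2=\rho(1+O(\delta/M))$. So $\Lambda^\circ/\Lambda\in[1/2,2]$, and $\tau$ is within a constant factor of $\sqrt\delta$. On the other hand, $\|\theta^\circ-\Delta\|_\infty=O(\delta)$. For small $\delta_0$ the constraints imposed are therefore exactly $\theta=\Delta$ on $D$. As $\Delta$ is feasible, \eqref{eq:h} holds for the constrained minimizer. In particular, its coordinates off $D$ have modulus at most $1-\gamma+O(\delta)$. Rounding fixes the coordinates in $D$ and moves the others by at most $1/N=O(\delta/M)$. The result is $C\delta$-close.
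\end{IEEEproof}

\subsection{The main theorem}
\begin{theorem}\label{thm:main}
The decoder $\cD=\cD(\epsilon,s)$ is successive, uses no knowledge of the channel, and takes $O(Nn(1+n^{L-1}/s))$ operations on every input. For each B-DMC $W$ on $\cY$ with $I(W)<1$ there is a constant $K=K(W)$ such that, for all $N$, $\epsilon$, $s$ and $\cA\subseteq\{1,\dots,N-1\}$,
\[
\Psc(W,\cA)\le(\epsilon/N)^{Ks}\ \Longrightarrow\ P_{\cD}(W,\cA)\le\epsilon .
\]
\end{theorem}
\begin{IEEEproof}
We may assume that $\cA\ne\emptyset$, and that $\rho>0$, since otherwise $\Psc\ge1/2$. We take $K$ large in terms of $W$. Let $i\in\cA$. By \eqref{eq:Psc}, $t\ge\ln2$ and $k\le2C_0t$,
\[
T_i\ge Kst/2-\ln2\ge Kst/4\ge Ksk/(8C_0).
\]
So Lemma~\ref{lem:stage} applies, and $\Lambda\ge(1-\rho)Ksk/(8C_0)$. For large $K$, the $\delta$ of Lemma~\ref{lem:est} satisfies $\delta\le\delta_0$, and $\eta=C\delta\le1$. From $1\le\Lambda\le N\rho^M$ we get $M\le n/\log_2(1/\rho)$. Moreover $N\ge\Lambda$ is large when $K$ is, so $M\le n^2$.

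Outside the exceptional event of Lemma~\ref{lem:est}, a block error implies $E_i(\theta)$ for some $i\in\cA$ and some $\theta\in\Gamma$ that is $\eta$-close at the scale of $i$. Here we used that $\theta$ and $-\theta$ have the same rule. The union bound over $\Gamma$ takes care of the dependence of the estimate on the data. Since $\Lambda\eta^2=O(sk)$, Lemma~\ref{lem:robust} gives
\[
P_{\cD}(W,\cA)\le\frac\epsilon2+N(2N+1)^L\,e^{Cst-Kst/16}.
\]
As $t=\ln(N/\epsilon)$, this is at most $\epsilon$ for large $K$.

We turn to the complexity. There are at most $n$ stages for each $M\le n^2$. A stage evaluates $F$ at $O(M^{(L-1)/2})$ points, each at cost $O(N/s)$ with a linear-time median, and solves linear systems of size at most $L$. Summing over the powers of two $M\le n^2$ gives $O(Nn^L/s)$.

The types of all blocks at all scales are computed once, in $O(N)$ operations. With a table of the powers of $\theta$, the $N/M$ block products for a new metric then cost $O(N/M+M)$. The $j$ plus steps and the minus step leading to the stage cost $O(N/M)$, given the re-encoded earlier pieces, and so do the sums in (a). Over all stages these costs add up to $O(Nn)$. Finally, each stage is a subtree of the decoding tree, on which the ordinary SC recursion and re-encoding are run. The subtrees are disjoint, so they too cost $O(Nn)$ in total.
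\end{IEEEproof}

Taking $s=1$ gives \eqref{eq:intro}. A larger $s$ restores the order of complexity of the matched decoder.

\begin{corollary}\label{cor:capacity}
Fix $0<\beta<\beta'<1/2$. Let $\epsilon=2^{-N^\beta}$ and let $s$ be the least power of two with $s\ge n^L$. Then $\cD(\epsilon,s)$ has complexity $O(N\log N)$. For every B-DMC $W$ on $\cY$, every $R<I(W)$ and all large $N$, it has error probability at most $2^{-N^\beta}$ on a polar code of rate at least $R$. If $I(W)<1$, one may take any information set contained in
\[
\{i<N:Z_i\le2^{-N^{\beta'}}\}.
\]
\end{corollary}
\begin{IEEEproof}
If $I(W)<1$, such a set has $\Psc\le N2^{-N^{\beta'}}\le(\epsilon/N)^{Ks}$ for large $N$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:pol}.

If $I(W)=1$, fix a power of two $M_0>1/(1-R)$ and take $\cA=\{i:N/M_0<i<N\}$. Its stages have $M\le M_0$ and $\Lambda=N/M$, so $\delta\to0$. The proof of Lemma~\ref{lem:est} used $\rho<1$ only to bound $M\rho^M$, which is now at most $M_0$. Hence, outside an event of probability $\epsilon/2$, all the estimates equal $\pm\Delta$, and the decoder makes no error.
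\end{IEEEproof}

The constant in Theorem~\ref{thm:main} cannot be removed, nor bounded independently of the channel.

\begin{proposition}\label{prop:converse}
Let $W_0,W_1$ be as in Example~\ref{ex:flag}, and put $z=\sqrt{1-(1-2p)^4}$ and $\cA=\{N/2\}$. Then $\Psc(W_c,\cA)\le z^{N/2}$ for both $c$. Every successive decoder, even one that knows $p$, has error probability at least $((1+z)/2)^{N/2+o(N)}$ on one of the two channels.
\end{proposition}
\begin{IEEEproof}
The path of $N/2$ is one minus step followed by plus steps, so $Z_{N/2}=z^{N/2}$. Put $v=X^-$ and let $\bar v$ be its complement. Replacing $v$ by $\bar v$ changes $U_{N/2}$ and no earlier bit. So the error set $E$ of a successive rule contains exactly one of $(y,v)$ and $(y,\bar v)$. Let $P$ be the law of $(Y,v)$ under $W_0$, and $Q$ the law of $(Y,\bar v)$ under $W_1$. The two error probabilities sum to $P(E)+Q(E^c)\ge\sum\min\{P,Q\}$.

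Both laws are products of $N/2$ identical factors, and the outputs in a factor are uniform under both. If its two flags $r$ differ, the conditional laws of its bit coincide. Otherwise they have opposite biases $\pm(1-2p)^2$. For one factor, the convex function $\lambda\mapsto\sum P^\lambda Q^{1-\lambda}$ is therefore symmetric about $1/2$, with minimum $(1+z)/2$. Chernoff's theorem on the optimal error exponent of a test between product laws \cite{Chernoff} gives $\sum\min\{P,Q\}=((1+z)/2)^{N/2+o(N)}$.
\end{IEEEproof}

Suppose that a family of successive decoders satisfies \eqref{eq:intro} on both channels with a constant $K$. Taking $\epsilon=Nz^{N/(2K)}$ and $N\to\infty$ shows that
\[
K\ge\frac{\ln z}{\ln((1+z)/2)}>2 ,
\]
and this lower bound tends to infinity as $p\to0$.

\subsection{A guarantee uniform in the channel}
At the price of a logarithmic factor in the exponent and a higher complexity, the dependence on $W$ can be avoided. The reason is that no metric is likely to explain both the true past and a wrong value of a reliable bit. To express this, for laws $P,Q$ of a bit $x$ and an observation $y$, put
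\begin{align*}
B&=\sum_{x,y}\sqrt{P(x,y)Q(x,y)},\\
\zeta&=\sum_{x,y}\sqrt{P(x,y)Q(x\oplus1,y)}.
\end{align*}
Let $B_i(\theta)$ and $\zeta_i(\theta)$ be these quantities for the bit $U_i$ and the observation $(Y,U^{i-1})$ under $P_\Delta$ and $P_\theta$. Define
\[
\nu_i=\min\{d_i,\ n^{-1}\log_2(1/Z_i)\}.
\]

\begin{lemma}\label{lem:cross}
For every B-DMC $W$, every metric $\theta$ and every $i<N$, we have $\zeta_i(\theta)\le\exp(1-\nu_i/16)$.
\end{lemma}
\begin{IEEEproof}
The two laws are obtained from single-letter laws by applying, along the path of $i$, the transforms
\begin{align*}
P^+(b,(y_1,y_2,u))&=P(u\oplus b,y_1)P(b,y_2),\\
P^-(u,(y_1,y_2))&=\textstyle\sum_bP(u\oplus b,y_1)P(b,y_2).
\end{align*}
A plus step maps $(B,\zeta)$ to $\Psi^+(B,\zeta)=(B^2,\zeta^2)$. By subadditivity of the square root, the pair after a minus step is at most $\Psi^-(B,\zeta)=(B^2+\zeta^2,2B\zeta)$ in each coordinate.

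We first show that $\zeta_i\le B_i$. Let $p_P,p_Q$ be the marginals of the observation, and let $\Delta_P,\Delta_Q$ be the conditional means of $(-1)^x$. Then
\[
B-\zeta=\sum_y\sqrt{p_Pp_Q}\;g(\Delta_P)g(\Delta_Q),
\]
where $g(a)=(\sqrt{1+a}-\sqrt{1-a})/\sqrt2=\sum_rc_ra^r$ has nonnegative summable coefficients. A minus step multiplies the marginals and the conditional means. After it, $B-\zeta$ therefore equals
\[
\sum_{r,r'}c_rc_{r'}\Bigl(\sum_y\sqrt{p_Pp_Q}\;\Delta_P^r\Delta_Q^{r'}\Bigr)^2\ge0 .
\]
Plus steps preserve $\zeta\le B$, and the path of $i<N$ contains a minus step. Hence $\zeta_i=\min\{B_i,\zeta_i\}$.

Next, the unit vectors $\sqrt{P(x,y)}$ and $\sqrt{P(x\oplus1,y)}$ have inner product $Z$, the Bhattacharyya parameter of $P$. Their Gram matrix has norm $1+Z$, and $B,\zeta$ are their inner products with the unit vector $\sqrt Q$. Hence
\begin{equation}\label{eq:gram}
B^2+\zeta^2\le1+Z .
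\end{equation}

The lemma is trivial if $\nu_i<4$. Otherwise choose $w\ge2$ with $2^w\le\nu_i<2^{w+1}$. As $\nu_i\le d_i$, the path has at least $w$ plus steps. Just before the $w$-th last of them, \eqref{eq:Z} gives $Z^{2^w}\le Z_i\le2^{-n2^w}$, so $Z\le1/N$. By \eqref{eq:gram}, just after this step $(B,\zeta)\le(1+1/N)(1-p,p)$ for some $p\in[0,1]$. The maps $\Psi^\pm$ are monotone and homogeneous of degree two, and $(1+1/N)^N\le e$. Thus $\zeta_i$ is at most $e$ times the smaller coordinate of the image of $(1-p,p)$ under the remaining maps.

The map $\Psi^-$ preserves pairs of sum one. We may therefore assume that the remaining maps start with $\Psi^+$, and consist of $w-1$ maps $\Psi^+$ and $a$ maps $\Psi^-$. Put $\pi=\min\{p,1-p\}$. The smaller coordinate is squared by $\Psi^+$ and at most doubled by $\Psi^-$. So if $\pi\le2^{-a-1}$, it ends at most at
\[
(2^a\pi)^{2^{w-1}}\le2^{-2^{w-1}}\le\exp(-2^{w-3}).
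\]
If $\pi>2^{-a-1}$, we follow the sum of the coordinates instead. After the first map it is $1-2\pi(1-\pi)\le1-\pi$, and each later map sends a sum $S$ to at most $S^2$. It ends at most at
\[
(1-\pi)^{2^{a+w-2}}\le\exp(-2^{w-3}).
\]
Since $2^{w-3}>\nu_i/16$, the lemma follows.
\end{IEEEproof}

Let $\cG$ be the successive decoder whose decision at $i\in\cA$ is a bit $b$ maximizing
\[
\max_{\theta\in\Gamma}P_\theta\bigl(U^{i-1}=\hat u^{i-1},U_i=b\bigm|y\bigr).
\]
It runs one SC recursion for each $\theta$ along the common decisions, and so has complexity $O(N^{L+1}\log N)$.

\begin{theorem}\label{thm:uniform}
For every B-DMC $W$ on $\cY$, every $N$ and every $\cA\subseteq\{1,\dots,N-1\}$,
\[
P_{\cG}(W,\cA)\le5(2N+1)^L\sum_{i\in\cA}e^{-\nu_i/16}.
\]
\end{theorem}
\begin{IEEEproof}
Round each coordinate of $\Delta$ towards zero to get $\theta^*\in\Gamma$. Then $1\pm\Delta\le(1+1/N)(1\pm\theta^*)$, so $P_{\theta^*}\ge P_\Delta/e$ pointwise. If the $i$-th rule errs on the true past, some $\theta\in\Gamma$ therefore satisfies
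\[
P_\theta(Y,U^{i-1},U_i\oplus1)\ge P_\Delta(Y,U^{i-1},U_i)/e .
\]
For fixed $\theta$, apply Markov's inequality to the square root of the ratio of the two probabilities. The event has probability at most $\sqrt e\,\zeta_i(\theta)$. Now sum over $\theta$ and $i$, and use Lemma~\ref{lem:cross} and $e^{3/2}<5$.
\end{IEEEproof}

When the class has a most degraded member, the encoder needs no further knowledge either.

\begin{corollary}\label{cor:uniform}
For $0<\beta<1/2$ there are $\alpha,c,N_0>0$, depending only on $\beta$ and $L$, with the following property. For every B-DMC $V$ and $N\ge N_0$, there is a polar code of rate at least $I(V)-cN^{-\alpha}$, with fixed frozen values, on which $\cG$ has error probability at most $2^{-N^\beta}$ simultaneously for all $W$ on $\cY$ of which $V$ is a degraded version.
\end{corollary}
\begin{IEEEproof}
Fix $\beta'\in(\beta,1/2)$. Let $\cA$ consist of the $i<N$ with $Z_i(V)\le2^{-N^{\beta'}}$ and $d_i\ge N^{\beta'}$. By Hoeffding's inequality, the second condition excludes a fraction at most $\exp(-2n(1/2-\beta')^2)$ of the indices. Proposition~\ref{prop:pol} then gives the rate. Degradation implies $Z_i(W)\le Z_i(V)$ \cite{Korada}, so $\nu_i\ge N^{\beta'}/n$ for all $W$ in the class and $i\in\cA$.

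We fix the frozen vector $f$ by a finite approximation of the class, in the spirit of \cite{BBT}. For each of the at most $(N+1)^{2L}$ joint types of $(x,y)$, choose a channel in the class for which $W^N(y|x)$ is at least half its supremum over the class. The decoder does not depend on the channel. So, for each $f$, the worst error probability over the class is at most twice the sum of the error probabilities on the chosen channels. By Theorem~\ref{thm:uniform}, the average of this bound over $f$ is at most
\[
10N(N+1)^{2L}(2N+1)^L\exp\bigl(-N^{\beta'}/(16n)\bigr),
\]
which is at most $2^{-N^\beta}$ for $N\ge N_0$.
\end{IEEEproof}

\section{Discussions}\label{sec:dis}
The decoders use the information set only to tell frozen bits from information bits. No construction for a pair $(W,V)$ is needed, and any bound on $\Psc$ that is below a large enough power of $1/N$ carries over through Theorem~\ref{thm:main}. For instance, for each fixed $\nu$ there are polar codes with $\Psc\le N^{-\nu}$ and gap to capacity $O(N^{-1/4.714})$ \cite[Theorem 2 and Remark 4]{MHU}. Taking $\nu=2K(W)$ shows that the single decoder $\cD(1/N,1)$ has error probability at most $1/N$ with a gap of the same order, on each channel that is not noiseless. The implied constant depends on the channel.

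Our decoders change their metric as they proceed, so the results say nothing new about hardware that is confined to one metric, which is a second motivation in \cite{Alsan13}. They also leave in place the obstruction on the encoder's side: one information set cannot in general reach the compound capacity under SC decoding, even with an informed decoder \cite{HKU}.

The constant $K(W)$ produced by our proof is very large, and we have not tried to reduce it. Proposition~\ref{prop:converse} concerns successive decoders and uses a code of vanishing rate. It leaves open whether the matched exponent itself can be attained at positive rates, or by a decoder that looks ahead at later frozen bits. We also do not know whether $s=1$ in Theorem~\ref{thm:main} is compatible with complexity $O(N\log N)$ for every $L$, or whether the factor $1/n$ in $\nu_i$ can be removed.

\end{document}
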